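# Modeling Update by Revision: How Many Ranked Priors Are Needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Friedman and Halpern showed that belief revision and belief update both amount to conditioning a prior on runs. Once propositions are timestamped, the main remaining difference is that revision requires a *ranked* prior. We measure this difference by asking how many ranked priors are needed if their unanimous beliefs about the present are to agree with an update operator through $n$ updates. If the operator has no ties, one prior per world suffices for every $n$. For the operators of Forbus and Winslett on $m\ge 3$ propositions, the number is exponential in $n$, however the priors are chosen. We determine both exponents as $m$ and $n$ tend to infinity. Winslett's operator needs $2^{(1+o(1))mn}$ priors, and Forbus's needs $\varphi^{(1+o(1))mn}$, where $\varphi$ is the golden ratio. Finally, if the priors must also reproduce the beliefs about the past given by Friedman and Halpern's construction, then any operator on finitely many worlds that has a tie needs exponentially many.

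## 1. Introduction

Two theories dominate the literature on belief change. *Revision* (Alchourrón, Gärdenfors, & Makinson, 1985) treats an observation as a correction to the agent's picture of the world. *Update* (Katsuno & Mendelzon, 1991) treats it as a report that the world has changed.

Friedman and Halpern (1999) showed that the two have a common mechanism: the agent has a prior plausibility on runs and conditions it on what she observes. They went on to replace each proposition $p$ by the propositions "$p$ holds at time $t$". An updating agent then meets their conditions for revision, apart from a restriction on what can be observed and the fact that her prior need not be ranked. They concluded that much of the difference between the theories lies in the choice of language.

How much is left? Consider a *committee* of revising agents, each with her own ranked prior on histories. All members make the same observations, and the committee believes what every member believes. This is a standard way of passing from ranked to unranked plausibility, since every preferential consequence relation is an intersection of ranked ones (Lehmann & Magidor, 1992). We ask for the size $\rho(\diamond,n)$ of the smallest committee whose beliefs about the current world agree with the update operator $\diamond$ through $n$ updates. The members' priors are unrestricted. In particular, they need not resemble Friedman and Halpern's prior, and members may change their minds about the past.

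Our main results concern the two best-known update operators, those of Forbus (1989) and Winslett (1988). On $m$ propositions, we show that

$$\rho(\mathrm{For}_m,n)^{1/mn}\longrightarrow\frac{1+\sqrt5}{2},\qquad \rho(\mathrm{Win}_m,n)^{1/mn}\longrightarrow 2\qquad\text{as }\min(m,n)\to\infty .$$

There are $2^{m(n+1)}$ histories, so Winslett's operator has the same exponent as a committee with one member per history. Both operators need exponentially many members as soon as $m\ge3$. In contrast, an arbitrarily small perturbation of Forbus's distance can bring the number down to at most $2^m$ for all $n$.

Ranked histories have been studied before. Berger, Lehmann, and Schlechta (1999) characterize the belief change operators induced by one ranking of histories, and note that these do not satisfy all the update postulates. Dupin de Saint-Cyr and Lang (2011) study preferences over trajectories under the name *extrapolation*, and separate extrapolation from update. Boutilier (1998) and Bonanno (2025) give other common semantics for revision and update. In choice theory, Aizerman and Malishevski (1981) represent choice functions by sets of linear orders, and Kopylov (2022) minimizes the number of orders. There the chosen alternatives are given, whereas we prescribe only the last world of each chosen history. To our knowledge, the size of the committee needed for update has not been considered.

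Section 2 sets up the problem, and Section 3 develops general upper and lower bounds. Sections 4 and 5 treat the two operators. Section 6 compares them and turns to beliefs about the past, and Section 7 concludes. The longer proofs are in Appendix A.

## 2. The Framework

### 2.1 Update Operators

Let $W$ be a finite set of $N$ worlds. We identify consistent formulas with nonempty subsets of $W$. We use Katsuno and Mendelzon's semantic description of update. Each world $u$ has a strict partial order $<_u$ on $W$, with $u<_u v$ for all $v\neq u$, and

$$A\diamond B=\bigcup_{u\in A}\min(B,<_u).$$

Repeated updates associate to the left. A *tie* is a pair of distinct worlds that are incomparable under some $<_u$. The *width* of $\diamond$ is the largest size of an antichain in any of the orders $<_u$. Thus $\diamond$ is tie-free exactly when its width is 1.

With $m$ propositions, a world is a subset of $\{1,\dots,m\}$. Let $d(u,v)=|u\triangle v|$, and let $[u,v]=\{w: u\triangle w\subseteq u\triangle v\}$ be the set of worlds *between* $u$ and $v$. The two operators are defined as follows.

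- $\mathrm{For}_m$: $v<_u w$ iff $d(u,v)<d(u,w)$.
- $\mathrm{Win}_m$: $v<_u w$ iff $u\triangle v\subsetneq u\triangle w$.

Both have width $\omega_m=\binom{m}{\lfloor m/2\rfloor}$. For $\mathrm{Win}_m$, this is Sperner's (1928) theorem.

### 2.2 Histories and Rankings

Fix a horizon $n\geq1$. A *history* is a sequence $x=(x_0,\dots,x_n)$ of worlds. An *observation sequence* is a sequence $\mathbf A=(A_0,\dots,A_n)$ of nonempty sets of worlds. We identify it with the set of histories $A_0\times\dots\times A_n$.

A *trace* of $\mathbf A$ is a history with $x_0\in A_0$ and $x_t\in\{x_{t-1}\}\diamond A_t$ for $t\geq1$. The last worlds of the traces form the set

$$\mathrm{Out}(\mathbf A)=A_0\diamond A_1\diamond\dots\diamond A_n .$$

Friedman and Halpern's lexicographic prior prefers $x$ to $y$ if they first differ at a time $t\ge1$ and $x_t<_{x_{t-1}}y_t$. Its most plausible histories in $\mathbf A$ are exactly the traces.

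A *ranking* is a total preorder $\preceq$ on histories, with smaller meaning more plausible. Conditioning on $\mathbf A$ selects the minimal histories in $\mathbf A$. This is revision in the timestamped language (Grove, 1988). As in Friedman and Halpern's work, an observation conveys nothing beyond its truth.

### 2.3 Committees

**Definition 2.1:** A set of rankings *captures* $\diamond$ up to horizon $n$ if, for all $t\le n$ and all nonempty $A_0,\dots,A_t$,

$$A_0\diamond\dots\diamond A_t=\{x_t : x\text{ is minimal in }A_0\times\dots\times A_t\times W^{n-t}\text{ for some member}\}.$$

We write $\rho(\diamond,n)$ for the least size of such a set.

We write $\rho^*(\diamond,n)$ for the least size of a set of rankings such that, for every $\mathbf A$, the histories that are minimal in $\mathbf A$ for some member are exactly the traces of $\mathbf A$. ∎

Thus $\rho$ concerns beliefs about the present, while $\rho^*$ requires agreement with the lexicographic prior about the past as well. A trace stays where it is when $W$ is observed, so $\rho\le\rho^*$.

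**Example 2.2:** If $N=2$, ranking histories by their number of changes captures update. If $N\ge3$, the familiar conflict between the revision and update postulates shows that one ranking is never enough.

To see this, choose distinct $a,b,c$ with $a\not<_b c$, and suppose that one ranking captures $\diamond$. Write $uv$ for a best history beginning with $u,v$. Since $\{u\}\diamond\{u,v\}=\{u\}$, we have $uu\prec uv$ for $v\ne u$. Since $a\in\{a,b\}\diamond\{a,b\}$, it follows that $aa\preceq bb$. Then $aa$ is strictly better than both $ac$ and $bc$, although $c\in\{a,b\}\diamond\{a,c\}$. ∎

## 3. General Bounds

### 3.1 Greedy Rankings

The simplest committee member settles all ties in advance. She fixes a linear order $\sqsubset$ on $W$ and, for each time $t\ge1$ and world $u$, a linear extension $\sqsubset_{t,u}$ of $<_u$. She compares histories $x$ and $y$ at the first time $t$ where they differ, using $\sqsubset$ if $t=0$ and $\sqsubset_{t,x_{t-1}}$ otherwise.

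We call such a ranking *greedy*. Its unique minimal history in $\mathbf A$ is found by taking the first available world at each step, and this history is a trace. Hence a set of greedy rankings captures $\diamond$ provided that, for every $\mathbf A$, each world in $\mathrm{Out}(\mathbf A)$ ends the minimal history of some member. Shorter observation sequences are covered by padding with $W$. Greedy rankings resemble the tokens used to explore nondeterministic automata (Hazard & Kuperberg, 2023), except that they remember nothing of the options they rejected.

**Theorem 3.1:** *If $\diamond$ has width $\omega$, then $\rho(\diamond,n)\le\rho^*(\diamond,n)\le N\omega^n$. In particular, $N$ rankings suffice if $\diamond$ is tie-free.*

**Proof:** See Appendix A.1. ∎

For example, charge $1+\varepsilon2^i$ for changing proposition $i$, where $0<\varepsilon<2^{-m-1}$. The resulting perturbation of $\mathrm{For}_m$ is tie-free, so $2^m$ rankings capture it at every horizon.

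### 3.2 Isolated Histories

Lower bounds must also apply to rankings that are not greedy. Call a ranking *sound* if, for every $\mathbf A$, each minimal history in $\mathbf A$ ends in $\mathrm{Out}(\mathbf A)$. Every member of a capturing committee is sound.

A sound ranking may reach an acceptable last world through a history that is not a trace. We control this by choosing observations under which there is only one way to reach a given world. We say that $\mathbf A$ *isolates* $x$ if the following two conditions hold.

> **ISO1** $x$ is a trace of $\mathbf A$.
>
> **ISO2** If $1\le t\le n$ and $u\in A_{t-1}\setminus\{x_{t-1}\}$, then $x_t\notin\{u\}\diamond A_t$.

**Lemma 3.2:** *Suppose that $\mathbf A$ isolates $x$. Under a sound ranking, no history other than $x$ can be minimal in $\mathbf A$ and end in $x_n$. Hence every capturing committee has a member for which $x$ is minimal in $\mathbf A$.*

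**Proof:** See Appendix A.1. ∎

This gives a bound in the style of the fooling-set method of communication complexity (Kushilevitz & Nisan, 1997).

**Corollary 3.3:** *Let $X$ be a set of histories with the same last world. If each $x\in X$ is isolated by some $\mathbf A^x\supseteq X$, then $\rho(\diamond,n)\ge|X|$.*

**Proof:** Suppose that one sound ranking makes $x$ minimal in $\mathbf A^x$ and $y$ minimal in $\mathbf A^y$. Since $x\in\mathbf A^y$, we have $y\preceq x$. Since $y\in\mathbf A^x$, it too is minimal in $\mathbf A^x$. By Lemma 3.2, $y=x$. So distinct elements of $X$ require distinct members. ∎

**Theorem 3.4:** *If $m\ge3$ and $\diamond$ is $\mathrm{For}_m$ or $\mathrm{Win}_m$, then $\rho(\diamond,n)\ge2^{\lfloor n/5\rfloor}$.*

**Proof:** See Appendix A.1. ∎

## 4. Capturing Forbus Update

For $\mathrm{For}_m$, Theorem 3.1 gives a committee of size $2^{(1+o(1))mn}$. This is far from the truth. Let $F_1=F_2=1,\ F_3=2,\dots$ be the Fibonacci numbers, and let $\varphi=(1+\sqrt5)/2$.

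**Theorem 4.1:** *For all $m\ge7$ and $n\ge1$,*

$$2^{-m}\left(F_{m+1}/m\right)^{n}\ \le\ \rho(\mathrm{For}_m,n)\ \le\ 2^m\left(F_{n+2}\right)^{m}.$$

*Hence $\rho(\mathrm{For}_m,n)^{1/mn}\to\varphi$ as $\min(m,n)\to\infty$.*

**Proof:** For the upper bound, we show that a member following a shortest trace need not be told what a proposition does at time $t$, provided that it changes at time $t+1$. Her instructions for each proposition are then words built from one block of length one and one block of length two, and these are counted by Fibonacci numbers.

For the lower bound, we apply Corollary 3.3 to histories that alternately grow to size $m-\ell$ and shrink to size $\ell$. There are $\binom{m-\ell}{\ell}$ choices at each step, and these numbers sum over $\ell$ to $F_{m+1}$. The details are in Appendix A.2. ∎

Note that the golden ratio arises along the time axis in the upper bound, and across the propositions in the lower bound.

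## 5. Capturing Winslett Update

The saving in Theorem 4.1 relies on the fact that only changes of equal size can be tied. Winslett's operator also has ties between changes of different sizes, and the saving disappears.

**Theorem 5.1:** *For all $m\ge6$ and $n\ge1$,*

$$(\omega_m/8)^n\ \le\ \rho(\mathrm{Win}_m,n)\ \le\ 2^m\,\omega_m^{\,n}.$$

*Hence $\rho(\mathrm{Win}_m,n)^{1/mn}\to2$ as $\min(m,n)\to\infty$.*

**Proof:** The upper bound is Theorem 3.1. For the lower bound, we use three propositions as a clock and change about half of the others at each step. We show that every sound ranking must prefer to such a history certain variants of it, in which the clock lags and the other propositions stop changing. We then isolate each history by observations that admit a variant of every other one. No ranking can make two of these histories minimal in their respective observation sequences. The details are in Appendix A.3. ∎

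Thus the growth factor per update is $\Theta(2^m/\sqrt m)$.

## 6. Synthesis

So far the committee has answered only for its beliefs about the present. If it must also reproduce the beliefs about the past in Friedman and Halpern's timestamped system, there is a dichotomy covering all operators.

**Theorem 6.1:**

*(a) If $\diamond$ is tie-free, then $\rho^*(\diamond,n)\le N$. Otherwise $\rho^*(\diamond,n)\ge2^{\lfloor n/3\rfloor}$.*

*(b) For $m\ge2$, we have $\rho^*(\mathrm{For}_m,n)\ge\omega_m^{\,n-1}$.*

**Proof:** See Appendix A.4. ∎

Part (a) fails for $\rho$. Consider the *drastic* operator, in which all worlds other than $u$ are tied under $<_u$.

**Proposition 6.2:** *The drastic operator satisfies $\rho(\diamond,n)\le N!$ for all $n$.*

**Proof:** See Appendix A.4. ∎

| Operator | Present only ($\rho$) | Present and past ($\rho^*$) |
|---|---|---|
| Tie-free | at most $N$ | at most $N$ |
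| Drastic, $N\ge3$ | at most $N!$ | at least $2^{\lfloor n/3\rfloor}$ |
| Forbus | $\varphi^{(1+o(1))mn}$ | $2^{(1+o(1))mn}$ |
| Winslett | $2^{(1+o(1))mn}$ | $2^{(1+o(1))mn}$ |

*Table 1: The number of ranked priors needed. Here $o(1)$ refers to $\min(m,n)\to\infty$.*

Table 1 separates the cost of an operator from the cost of its lexicographic representation. For the drastic operator, the exponential growth is due entirely to the representation. For Forbus's operator, part of the exponent is. For Winslett's operator, the whole leading exponent belongs to the operator itself.

The lower bounds also constrain a single agent with a partially ordered prior.

**Corollary 6.3:** *If the minimal histories of a strict partial order on histories satisfy the equation in Definition 2.1, then the order has an antichain of size $\rho(\diamond,n)$.*

**Proof:** Let $\omega$ be the largest size of an antichain. The $\omega$ linear extensions given by Lemma A.1 form a capturing committee, so $\omega\ge\rho(\diamond,n)$. ∎

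## 7. Conclusion

Timestamping turns update into revision with an unranked prior. We have shown that, for the standard operators, removing the qualification "unranked" has a cost exponential in the number of updates, and we have found the exponents.

Two questions remain. With one proposition a single ranking suffices, and with three or more the growth is exponential. We do not know the growth of $\rho$ for two propositions, where the two operators coincide. We also have no characterization of the operators for which $\rho$ is bounded. Proposition 6.2 shows that this class is larger than the class of tie-free operators.

## Appendix A. Proofs

### A.1 Proofs for Section 3

We begin with a standard consequence of Dilworth's (1950) theorem, which says that a finite partial order with no antichain larger than $\omega$ is a union of $\omega$ chains.

**Lemma A.1:** *Such an order $<$ has $\omega$ linear extensions with the property that every minimal element of every subset is the least element of that subset in one of them.*

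**Proof:** For each chain $v_1<\dots<v_k$ in the cover, list the elements $\le v_1$, then the remaining elements $\le v_2$, and so on, and finally all other elements. Order each group consistently with $<$. This is a linear extension in which every predecessor of $v_i$ is $<v_i$. So $v_i$ comes first in any subset in which it is minimal. ∎

**Proof of Theorem 3.1:** Let $\sqsubset_u^1,\dots,\sqsubset_u^\omega$ be the extensions of $<_u$ given by Lemma A.1. For each $w\in W$ and $(i_1,\dots,i_n)\in\{1,\dots,\omega\}^n$, take a greedy ranking in which $w$ is first in $\sqsubset$ and $\sqsubset_{t,u}$ is $\sqsubset_u^{i_t}$. All minimal histories of these rankings are traces.

Conversely, let $x$ be a trace of $\mathbf A$. Take $w=x_0$, and choose $i_t$ so that $x_t$ is least in $A_t$ under $\sqsubset_{x_{t-1}}^{i_t}$. Then $x$ is minimal in $\mathbf A$ for the corresponding ranking. ∎

**Lemma A.2:** *If $r$ is minimal in $\mathbf A$ under a sound ranking, then $r_n\in\{r_t\}\diamond A_{t+1}\diamond\dots\diamond A_n$ for every $t\le n$.*

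**Proof:** The history $r$ is also minimal in the subset $\mathbf B=(\{r_0\},\dots,\{r_t\},A_{t+1},\dots,A_n)$ of $\mathbf A$. By soundness $r_n\in\mathrm{Out}(\mathbf B)$, and this is the set in the statement. ∎

**Proof of Lemma 3.2:** Let $r$ be minimal in $\mathbf A$, with $r_t\ne x_t$ for some $t$. By ISO2 and induction on $s\geq t$,

$$\{r_t\}\diamond A_{t+1}\diamond\dots\diamond A_s\subseteq A_s\setminus\{x_s\}.$$

Lemma A.2 now gives $r_n\ne x_n$, which proves the first claim. By ISO1, $x_n\in\mathrm{Out}(\mathbf A)$. So some member of a capturing committee has a minimal history ending in $x_n$, and that history must be $x$. ∎

**Proof of Theorem 3.4:** We use only subsets of $\{1,2,3\}$, and write $12$ for the world $\{1,2\}$, and so on. Start with $x_0=\emptyset$ and $A_0=\{\emptyset\}$. A *round* has five steps and depends on a choice of $i\in\{1,2\}$. Let $j=3-i$.

| Step | Observation | World of $x$ |
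|---|---|---|
| 1 | $\{1,\ 2,\ 3\}$ | $i$ |
| 2 | $\{1,\ 2,\ \emptyset\}$ | $i$ |
| 3 | $\{12,\ j\}$ | $12$ |
| 4 | $\{123,\ j\}$ | $123$ |
| 5 | $\{123,\ 12\}$ | $123$ |

Perform $\lfloor n/5\rfloor$ rounds with independent choices of $i$. In even-numbered rounds, complement every world within $\{1,2,3\}$. Fill any remaining time by repeating the last observation and world. Complementation preserves both operators, so it suffices to check a round as displayed. Such a round starts with $x$ at $\emptyset$, after an observation contained in $\{\emptyset,3\}$.

At each step, $x$ either stays where it is or changes one proposition when its old world is excluded. This gives ISO1.

For ISO2, a world that remains in the next observation stays where it is. The table shows that $x$ never moves onto such a world. Apart from the worlds of $x$, only three are dropped:

- At step 2, the world $3$ is dropped, and $\emptyset$ lies strictly between it and $i$.
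- At step 3, the world $\emptyset$ is dropped, and $j$ lies strictly between it and $12$.
- At step 5, the world $j$ is dropped, and $12$ lies strictly between it and $123$.

In each case the intermediate world belongs to the new observation, so ISO2 holds for both operators.

The $2^{\lfloor n/5\rfloor}$ histories differ only at steps 1 and 2 of a round, where the observations allow both choices. They also have the same last world. So Corollary 3.3 applies. ∎

### A.2 Proofs for Section 4

In this section $\diamond$ is $\mathrm{For}_m$. The *length* of a history $x$ is $\sum_t d(x_{t-1},x_t)$.

**Lemma A.3:** *Let $x$ have least length among the traces of $\mathbf A$ ending in a given world. If $1\le t<n$ and $u\in(\{x_{t-1}\}\diamond A_t)\cap[x_t,x_{t+1}]$, then $u=x_t$.*

**Proof:** For every $v\in A_{t+1}$,

$$d(u,v)\ \ge\ d(x_t,v)-d(x_t,u)\ \ge\ d(x_t,x_{t+1})-d(x_t,u)\ =\ d(u,x_{t+1}).$$

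Thus replacing $x_t$ by $u$ gives a trace with the same last world. Since $d(x_{t-1},u)=d(x_{t-1},x_t)$, the replacement reduces the length by $d(x_t,u)$. Hence $u=x_t$. ∎

**Proof of the upper bound in Theorem 4.1:** A *schedule* is a word of length $n$ over $\{0,1,*\}$ that is a concatenation of blocks $0$ and $*1$, possibly preceded by a single $1$. There are $F_{n+1}+F_n=F_{n+2}$ schedules.

Every binary word of length $n$ agrees with some schedule outside the starred positions. To see this, read the word from right to left. Keep each $0$ encountered. On encountering a $1$, replace the symbol to its left, if there is one, by $*$, and continue past that symbol.

The committee has one greedy member for each choice of a world $w$ and schedules $\sigma_1,\dots,\sigma_m$, so its size is at most $2^m(F_{n+2})^m$. For such a member, call a move from $u$ to $v$ at time $t$ *on schedule* if it changes every proposition $p$ with $\sigma_p(t)=1$ and none with $\sigma_p(t)=0$. Her order $\sqsubset$ puts $w$ first. Her order $\sqsubset_{t,u}$ sorts worlds by distance from $u$, and puts moves that are on schedule first among those at equal distance. Remaining ties are broken arbitrarily.

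Let $s\in\mathrm{Out}(\mathbf A)$, and let $x$ be a trace of least length ending in $s$. For each $p$, form the binary word whose $t$th symbol is 1 iff $p\in x_{t-1}\triangle x_t$, and choose a schedule $\sigma_p$ that agrees with it. Take $w=x_0$. We show by induction on $t$ that this member's minimal history in $\mathbf A$ is $x$.

She starts at $x_0$. Suppose that she is at $x_{t-1}$ and selects $u\in A_t$. The world $x_t$ is a nearest world of $A_t$, and the move to it is on schedule. So the same is true of $u$. Hence $u$ and $x_t$ differ only in propositions $p$ with $\sigma_p(t)=*$.

If $t=n$, there are no such propositions. If $t<n$, each of them has $\sigma_p(t+1)=1$, and therefore belongs to $x_t\triangle x_{t+1}$. Thus $u\in[x_t,x_{t+1}]$, and Lemma A.3 gives $u=x_t$. ∎

**Lemma A.4:** *If $1\le\ell\le(m-3)/2$, then $\rho(\mathrm{For}_m,n)\ge2^{-m}\binom{m-\ell}{\ell}^n$.*

**Proof:** Let $h=m-\ell$, so that $h\ge\ell+3$. Let $L$ and $H$ be the sets of worlds of size $\ell$ and $h$, respectively. Fix $x_0\in L$, and consider the histories such that

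- $x_{t-1}\subseteq x_t\in H$ for odd $t$, and
- $x_{t-1}\supseteq x_t\in L$ for even $t\geq2$.

There are $\binom{m-\ell}{\ell}$ choices at each step. Hence some set $X$ of at least $2^{-m}\binom{m-\ell}{\ell}^n$ such histories has a common last world.

For $x\in X$, define $\mathbf A^x$ by $A_0=\{x_0\}$ and

$$A_t=\begin{cases}H\cup\{v:|v|=h-1,\ x_{t-1}\not\subseteq v,\ v\not\subseteq x_t\}&\text{for odd }t,\\ L\cup\{v:|v|=\ell+1,\ v\not\subseteq x_{t-1},\ x_t\not\subseteq v\}&\text{for even }t\ge2.\end{cases}$$

Clearly $X\subseteq\mathbf A^x$. By Corollary 3.3, it remains to show that $\mathbf A^x$ isolates $x$. Complementing all worlds preserves distances and exchanges the two cases, so we check only odd $t$.

For ISO1, every world of $H$ is at distance at least $h-\ell=d(x_{t-1},x_t)$ from $x_{t-1}$. Every other $v\in A_t$ satisfies

$$d(x_{t-1},v)=(h-1-\ell)+2|x_{t-1}\setminus v|\ \ge\ h-\ell+1 .$$

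For ISO2, let $u\in A_{t-1}\setminus\{x_{t-1}\}$. Then $|u|\le\ell+1$ and $x_{t-1}\not\subseteq u$. Choose $i\in x_{t-1}\setminus u$ and $j\notin x_t$. These are distinct, because $i\in x_t$. Since $|u\cup\{j\}|\le h-1\le m-1$, we can extend $u\cup\{j\}$ to a set $v$ of size $h-1$ that omits $i$. Then $v\in A_t$, and

$$d(u,v)=h-1-|u|<h-|u|\le d(u,x_t).$$

So $x_t\notin\{u\}\diamond A_t$. ∎

**Proof of the lower bound in Theorem 4.1:** The numbers $b_\ell=\binom{m-\ell}{\ell}$, for $0\le\ell\le m/2$, sum to $F_{m+1}$. So the largest is at least $F_{m+1}/m$.

We check that for $m\ge7$ the maximum is attained in the range of Lemma A.4. The value $\ell=2$ is in that range. Outside it, either $\ell=0$ and $b_\ell=1$, or else $\ell>2$ and $e=m-2\ell\le2$. In the latter case $b_\ell=\binom{m-\ell}{e}\le\binom{m-2}{2}=b_2$. This proves the bound.

The limit follows from the two bounds and the fact that $F_k^{1/k}\to\varphi$. ∎

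### A.3 Proofs for Section 5

We first identify some strict preferences that every sound ranking must have. The lemma holds for any update operator.

**Lemma A.5:** *Let $1\le j\le n$, and let $y$ and $z$ be histories that agree before time $j$. Suppose that*

*(a) $z_s<_{z_{s-1}}y_s$ for $j\le s\le n$, and*

*(b) $y_s<_{y_{s-1}}z_s$ for $j<s\le n$.*

*Then $z\prec y$ in every sound ranking.*

**Proof:** Let $A_s=\{y_s,z_s\}$ for all $s$, and let $r$ be minimal in $\mathbf A$. By (a), $\mathrm{Out}(\mathbf A)=\{z_n\}$, so $r_n=z_n\ne y_n$. By (b), $\{y_s\}\diamond A_{s+1}\diamond\dots\diamond A_n=\{y_n\}$ for every $s\ge j$. Lemma A.2 therefore gives $r_s\ne y_s$ for all $s\ge j$. So $z$ is the only minimal history in $\mathbf A$, and $z\prec y$. ∎

**Proof of Theorem 5.1:** We prove the lower bound. Write a world as a pair $(u,c)$. The *clock* $c$ gives the values of three propositions, and the *data* $u$ is a subset of the other $m-3$. For integers $t$, let $c_t$ run periodically through

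$$000,\ 100,\ 110,\ 111,\ 011,\ 001 .$$

Consecutive clock values differ in one proposition, and $c_{t-3}$ and $c_t$ differ in all three.

Let $k=\lceil(m-3)/2\rceil\ge2$. Let $X$ consist of the histories $x_t=(\xi_t,c_t)$ with $\xi_0=\emptyset$ and $|\xi_{t-1}\triangle\xi_t|=k$ for all $t\geq 1$. Then $|X|=\omega_{m-3}^{\,n}$. This is at least $(\omega_m/8)^n$, since $\omega_{i+1}\le2\omega_i$ by Pascal's rule.

*Step 1: Isolation.* For $x\in X$, define $\mathbf A^x$ by $A_0=\{x_0\}$ and

$$A_t=\{x_t\}\ \cup\ \{(u,c_{t-1}):u\notin[\xi_{t-1},\xi_t]\}\ \cup\ \{(u,c_{t-2}):u\text{ arbitrary}\}.$$

The set $[x_{t-1},x_t]=[\xi_{t-1},\xi_t]\times\{c_{t-1},c_t\}$ meets $A_t$ only in $x_t$. This gives ISO1.

ISO2 is vacuous for $t=1$. For $t\ge2$, a world of $A_{t-1}\setminus\{x_{t-1}\}$ has the form $(u,c_{t-2})$ or $(u,c_{t-3})$. In the first case it belongs to $A_t$, so it stays where it is, and it is not $x_t$. In the second case, $(u,c_{t-2})\in A_t$ lies strictly between it and $x_t$. Thus $\mathbf A^x$ isolates $x$.

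*Step 2: Lagging variants.* Let $y\in X$, with $y_t=(\eta_t,c_t)$. For $1\le t\le n$ and data $\zeta$, define the history $y[t,\zeta]$ by

$$y[t,\zeta]_s=\begin{cases}y_s&\text{if }s<t,\\(\zeta,\ c_{\max(t-1,\,s-2)})&\text{if }s\ge t.\end{cases}$$

Put $y^n=y$, and $y^t=y[t+1,\eta_t]$ for $t<n$. Thus $y^t$ agrees with $y$ through time $t$, and $y^t_s=(\eta_t,c_{\max(t,s-2)})$ for $s\ge t$. We claim that, in every sound ranking,

$$y[t,\zeta]\prec y^t\qquad\text{whenever }\zeta\in[\eta_{t-1},\eta_t]\setminus\{\eta_t\}.\tag{1}$$

The two histories agree before time $t$. We verify the conditions of Lemma A.5, with $j=t$, at each time $s\le n$.

- At $s=t$, both leave $(\eta_{t-1},c_{t-1})$. The move to $(\zeta,c_{t-1})$ changes a proper subset of the propositions changed by the move to $(\eta_t,c_t)$. This gives (a).
- At $s=t+1$, both stay where they are, in different worlds. This gives (a) and (b).
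- At $s\ge t+2$, both have clock value $c_{s-2}$, and each keeps its own data. Moving to the other history's world would require the same change of clock together with a nonempty change of data. This gives (a) and (b).

This proves (1). Taking $\zeta=\eta_{t-1}$ gives $y^{t-1}\prec y^t$ for $1\le t\le n$, so $y^t\preceq y$ for all $t$. Hence

$$y[t,\zeta]\prec y\qquad\text{whenever }\zeta\in[\eta_{t-1},\eta_t]\setminus\{\eta_t\}.\tag{2}$$

*Step 3: Conflict.* Let $x,y\in X$ be distinct, and let $t$ be the first time at which they differ. The sets $\eta_{t-1}\triangle\eta_t$ and $\xi_{t-1}\triangle\xi_t$ are distinct and have the same size. So some proposition $p$ lies in the first and not in the second.

Let $\zeta=\eta_{t-1}\triangle\{p\}$. Since $k\ge2$, we have $\zeta\in[\eta_{t-1},\eta_t]\setminus\{\eta_t\}$. Since $\xi_{t-1}=\eta_{t-1}$, we also have $\zeta\notin[\xi_{t-1},\xi_t]$.

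The history $y[t,\zeta]$ agrees with $x$ before time $t$. It equals $(\zeta,c_{t-1})$ at time $t$, and $(\zeta,c_{s-2})$ at each time $s>t$. So it belongs to $\mathbf A^x$. If a sound ranking makes $x$ minimal in $\mathbf A^x$, then (2) gives

$$x\preceq y[t,\zeta]\prec y .$$

Symmetrically, if the ranking makes $y$ minimal in $\mathbf A^y$, then $y\prec x$. It cannot do both. By Lemma 3.2, a capturing committee has at least $|X|$ members.

The limit follows because $\omega_m^{1/m}\to2$. ∎

### A.4 Proofs for Section 6

**Lemma A.6:** *Let $X$ be a set of histories, where each $x\in X$ is a trace of some $\mathbf A^x$. Suppose that for all distinct $x,y\in X$ there is a history $z\in\mathbf A^x\setminus\{y\}$ such that $z_0=y_0$ and, for each $t\ge1$, either $z_t=y_t$ or $z_t<_{y_{t-1}}y_t$. Then $\rho^*(\diamond,n)\ge|X|$.*

**Proof:** Consider a ranking whose minimal histories are always traces, and let $x,y,z$ be as stated. Change $y$ into $z$ one coordinate at a time, from right to left.

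The histories before and after a change at time $t$ differ in one coordinate, so together they form an observation sequence. The old history moves from $y_{t-1}$ to $y_t$ although $z_t$ is available. It is therefore not a trace of this sequence, and the new history is strictly better. Thus $z\prec y$.

If $x$ is minimal in $\mathbf A^x$, it follows that $x\prec y$. By symmetry, $y$ cannot also be minimal in $\mathbf A^y$. Each $x\in X$ must be minimal in $\mathbf A^x$ for some member, so there are at least $|X|$ members. ∎

**Proof of Theorem 6.1:** (a) The upper bound is Theorem 3.1. Suppose that $a$ and $b$ are tied under $<_w$. Let $X$ consist of the histories that start at $w$, continue with $\lfloor n/3\rfloor$ blocks, each either $(a,b,w)$ or $(b,a,w)$, and then stay at $w$.

Let $\mathbf A^x$ be $\{a,b\}$ at the first time of each block, and $\{x_t\}$ at every other time $t$. Then $x$ is a trace of $\mathbf A^x$. Given $y\ne x$, obtain $z$ from $y$ as follows: in each block where $y$ differs from $x$, replace the second world by a copy of the first. Then $z$ satisfies the hypothesis of Lemma A.6.

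(b) Let $k=\lfloor m/2\rfloor$, and consider the histories that start at $\emptyset$ and change $k$ propositions at every step. They have $\omega_m^{n-1}$ distinct prefixes $(x_0,\dots,x_{n-1})$. Let $X$ contain one such history for each prefix. Define $\mathbf A^x$ by $A_0=\{\emptyset\}$ and $A_t=\{v:d(x_{t-1},v)\ge k\}$. Then $x$ is a trace of $\mathbf A^x$.

Given $y\ne x$ in $X$, put $z_0=\emptyset$, and put $z_t=y_t$ whenever $y_{t-1}=x_{t-1}$. At each other time $t$, of which there is at least one, let $\delta=d(x_{t-1},y_{t-1})\ge1$. Obtain $z_t$ from $y_{t-1}$ by changing $\min(k-1,m-\delta)$ propositions on which $x_{t-1}$ and $y_{t-1}$ agree. Then $d(y_{t-1},z_t)<k$, and $d(x_{t-1},z_t)=\min(\delta+k-1,m)\ge k$. Again Lemma A.6 applies. ∎

**Proof of Proposition 6.2:** For each linear order $\pi$ on $W$, take the greedy ranking in which $\sqsubset$ is $\pi$, and $\sqsubset_{t,u}$ puts $u$ first and otherwise follows $\pi$.

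Let $s\in\mathrm{Out}(\mathbf A)$, and put $T_t=\{u: s\in\{u\}\diamond A_{t+1}\diamond\dots\diamond A_n\}$, so that $T_n=\{s\}$. Since some trace ends in $s$, each $T_t$ meets $A_t$. For the drastic operator, $\{u\}\diamond A_t$ is $\{u\}$ if $u\in A_t$, and is $A_t$ otherwise. Hence

$$T_{t-1}=(T_t\cap A_t)\cup(W\setminus A_t)\supseteq T_t .$$

We can therefore choose $\pi$ so that every $T_t$ is an initial segment of it.

Let $r$ be the minimal history in $\mathbf A$ for this ranking. Since $r_0$ is $\pi$-least in $A_0$, we have $r_0\in T_0$. Suppose that $r_{t-1}\in T_{t-1}$. If $r_{t-1}\in A_t$, then $r_t=r_{t-1}\in T_t$. Otherwise $r_t$ is $\pi$-least in $A_t$, and again $r_t\in T_t$. Thus $r_n=s$. ∎

## References

Aizerman, M. A., & Malishevski, A. V. (1981). General theory of best variants choice: Some aspects. *IEEE Transactions on Automatic Control*, 26.

Alchourrón, C. E., Gärdenfors, P., & Makinson, D. (1985). On the logic of theory change: Partial meet contraction and revision functions. *Journal of Symbolic Logic*, 50.

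Berger, S., Lehmann, D., & Schlechta, K. (1999). Preferred history semantics for iterated updates. *Journal of Logic and Computation*, 9. arXiv:cs/0202026.

Bonanno, G. (2025). A Kripke-Lewis semantics for belief update and belief revision. *Artificial Intelligence*, 339.

Boutilier, C. (1998). A unified model of qualitative belief change: A dynamical systems perspective. *Artificial Intelligence*, 98.

Dilworth, R. P. (1950). A decomposition theorem for partially ordered sets. *Annals of Mathematics*, 51.

Dupin de Saint-Cyr, F., & Lang, J. (2011). Belief extrapolation (or how to reason about observations and unpredicted change). *Artificial Intelligence*, 175.

Forbus, K. D. (1989). Introducing actions into qualitative simulation. In *Proc. IJCAI-89*.

Friedman, N., & Halpern, J. Y. (1999). Modeling belief in dynamic systems, Part II: Revision and update. *Journal of Artificial Intelligence Research*, 10, 117–167.

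Grove, A. (1988). Two modellings for theory change. *Journal of Philosophical Logic*, 17.

Hazard, E., & Kuperberg, D. (2023). Explorable automata. In *Proc. CSL 2023*.

Katsuno, H., & Mendelzon, A. O. (1991). On the difference between updating a knowledge base and revising it. In *Proc. KR-91*.

Kopylov, I. (2022). Minimal rationalizations. *Economic Theory*, 73.

Kushilevitz, E., & Nisan, N. (1997). *Communication Complexity*. Cambridge University Press.

Lehmann, D., & Magidor, M. (1992). What does a conditional knowledge base entail? *Artificial Intelligence*, 55.

Sperner, E. (1928). Ein Satz über Untermengen einer endlichen Menge. *Mathematische Zeitschrift*, 27.

Winslett, M. (1988). Reasoning about action using a possible models approach. In *Proc. AAAI-88*.
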